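# A short proof of the central limit theorem for the shrinkage intensity of the global minimum variance portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Dmytriv, Parolya and Schmid (2019) showed that the estimated shrinkage intensity of the global minimum variance portfolio (GMVP) is asymptotically normal when the number of assets $p$ and the sample size $n$ satisfy $p/n\to c\in(0,1)$. We prove this theorem with one orthogonal projection and the univariate central limit theorem for $\chi^2$ variables. No random matrix theory, Wishart theory or noncentral distribution is used, and the relative loss of the target portfolio may vary arbitrarily with $n$. The same argument covers the Mahalanobis test and singular covariance matrices.

## I. Introduction

Among the efficient portfolios of Markowitz (1952), the GMVP has the advantage of depending on the covariance matrix alone. An investor who wants to know whether a given portfolio is the GMVP must still estimate this matrix. When $p$ is comparable to $n$, the estimation error does not vanish, and tests calibrated for fixed $p$ need to be re-examined.

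Bodnar and Schmid (2008) gave an exact test based on a Mahalanobis distance. Frahm and Memmel (2010) and Bodnar, Parolya and Schmid (2018) studied estimators that shrink the sample weights towards a target portfolio. Bodnar, Dmytriv, Parolya and Schmid (2019), cited below as BDPS, turned the estimated shrinkage intensity into a test statistic. Their main result, Theorem 2, gives its limiting distribution under both the null and the alternative hypothesis. Their proof rests on a central limit theorem (CLT) for eigenmatrices of large sample covariance matrices (Bai, Liu and Wong, 2011). Bodnar, Dmytriv, Okhrin, Parolya and Schmid (2020) later recovered the result from a five-dimensional CLT.

The purpose of this note is to give a simpler proof. The statistic depends only on two numbers: the sample variance of the target and the minimal sample variance. Each is a multiple of a central $\chi^2$ variable, and their difference is independent of the second. These facts already determine the joint characteristic function. Hence the law of the difference, which is the only complicated distribution in the problem, never has to be derived.

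The ingredients are classical. The regression form of the GMVP is due to Kempf and Memmel (2006), and Frahm (2010) extended it to linear constraints. Dividing characteristic functions to remove an independent summand is a standard device for quadratic forms (cf. Hogg and Craig, 1958). The characteristic function of the explained sum of squares underlies the work of Gurland (1968) and Gurland and Asiribo (1991) on the multiple correlation coefficient. Our contribution is to combine these ideas into one short derivation of the limit theorems of BDPS.

Section II fixes the notation. Section III states the theorems, numbered as in BDPS. Section IV compares the available proofs and the two tests, and Section V concludes. The proofs are in the Appendix. The main theorem needs only Lemmas 5 and 6 and the computation that follows them.

## II. Estimation of the Minimum Variance

Let the returns $\mathbf X_1,\dots,\mathbf X_n$ be independent $\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors, and put
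$$
\hat{\boldsymbol\Sigma}=\frac1{n-1}\sum_{j=1}^n(\mathbf X_j-\bar{\mathbf X})(\mathbf X_j-\bar{\mathbf X})'.
$$
All parameters may depend on $n$, and limits are taken as $n\to\infty$. Except in Section III.C, $\boldsymbol\Sigma$ is positive definite and $n>p$. The GMVP and its sample version are
$$
\mathbf w_{GMVP}=\frac{\boldsymbol\Sigma^{-1}\mathbf 1}{\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1},\qquad
\hat{\mathbf w}=\frac{\hat{\boldsymbol\Sigma}^{-1}\mathbf 1}{\mathbf 1'\hat{\boldsymbol\Sigma}^{-1}\mathbf 1}.
$$

For a nonempty affine subspace $\mathcal A\subset\mathbb R^p$, possibly a single point, write
$$
v(\mathcal A)=\min_{\mathbf w\in\mathcal A}\mathbf w'\boldsymbol\Sigma\mathbf w,\qquad
\hat v(\mathcal A)=\min_{\mathbf w\in\mathcal A}\mathbf w'\hat{\boldsymbol\Sigma}\mathbf w .
$$
On the set $\mathcal W=\{\mathbf w:\mathbf 1'\mathbf w=1\}$ of all portfolios, the Cauchy–Schwarz inequality shows that these minima are attained at $\mathbf w_{GMVP}$ and $\hat{\mathbf w}$, with
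$$
v(\mathcal W)=\frac1{\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1},\qquad
\hat v(\mathcal W)=\frac1{\mathbf 1'\hat{\boldsymbol\Sigma}^{-1}\mathbf 1}. \tag{1}
$$

## III. Limit Theory for the GMVP in High Dimensions

### A. The Mahalanobis Statistic

Let $\mathbf L$ be a $k\times p$ matrix such that $(\mathbf L',\mathbf 1)$ has rank $k+1$, and consider the hypothesis $\mathbf L\mathbf w_{GMVP}=\mathbf r^*$. Set
$$
\mathbf Q=\boldsymbol\Sigma^{-1}-\frac{\boldsymbol\Sigma^{-1}\mathbf 1\mathbf 1'\boldsymbol\Sigma^{-1}}{\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1},
$$
$$
\lambda_n=(\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1)\,(\mathbf L\mathbf w_{GMVP}-\mathbf r^*)'(\mathbf L\mathbf Q\mathbf L')^{-1}(\mathbf L\mathbf w_{GMVP}-\mathbf r^*).
$$
Let $\hat\lambda_n$ be the same quantity computed from $\hat{\boldsymbol\Sigma}$. The test statistic is $T_n=\frac{n-p}{k}\hat\lambda_n$.

**Theorem 1.** *Suppose that $p/n\to c\in(0,1)$ and $k/n\to\beta>0$. Put $\nu=(1-c+\beta)/\beta$ and*
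$$
C_n^2=2+2\nu\lambda_n^2+4\nu\lambda_n+\frac{2\beta}{1-c}(1+\nu\lambda_n)^2 .
$$
*Then*
$$
\frac{\sqrt k}{C_n}\Big(T_n-1-\lambda_n\frac{n-p+k}{k}\Big)\xrightarrow{d}\mathcal N(0,1).
$$

Theorem 1 of BDPS is the case $\mathbf L=(\mathbf I_{p-1},\mathbf 0)$, in which $k=p-1$, $\beta=c$ and $\nu=1/c$.

### B. The Estimated Shrinkage Intensity

Let $\mathbf b\in\mathcal W$ be a nonrandom target portfolio, and let $c_n=p/n$. The relative loss of $\mathbf b$ and its estimator are
$$
R=\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1\;\mathbf b'\boldsymbol\Sigma\mathbf b-1\ge0,\qquad
\hat R=(1-c_n)\,\mathbf 1'\hat{\boldsymbol\Sigma}^{-1}\mathbf 1\;\mathbf b'\hat{\boldsymbol\Sigma}\mathbf b-1 .
$$
The estimator of Bodnar, Parolya and Schmid (2018) is $\hat{\tilde\alpha}_n\hat{\mathbf w}+(1-\hat{\tilde\alpha}_n)\mathbf b$, where
$$
\hat{\tilde\alpha}_n=\frac{(1-c_n)\hat R}{c_n+(1-c_n)\hat R}.
$$
The main theorem of BDPS reads as follows.

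**Theorem 2.** *If $c_n\to c\in(0,1)$, then*
$$
\sqrt n\,\frac{\hat{\tilde\alpha}_n-A_n}{B_n}\xrightarrow{d}\mathcal N(0,1),
$$
*where*
$$
A_n=\frac{(1-c_n)R}{c_n+(1-c_n)R},\qquad
B_n^2=\frac{2c_n^2(1-c_n)(2-c_n)(1+R)}{(c_n+(1-c_n)R)^4}\Big(R+\frac{c_n}{2-c_n}\Big).
$$

The sequence $R=R(n)$ need not converge or be bounded. Under the null hypothesis $\mathbf b=\mathbf w_{GMVP}$ we have $R=0$, so $\sqrt n\,\hat{\tilde\alpha}_n\xrightarrow{d}\mathcal N(0,2(1-c)/c)$.

### C. Singular Covariance Matrices

Now let $\boldsymbol\Sigma$ have rank $q$, with no restriction on $p/n$. In the formulas above, replace $\boldsymbol\Sigma^{-1}$ and $\hat{\boldsymbol\Sigma}^{-1}$ by the Moore–Penrose inverses $\boldsymbol\Sigma^+$ and $\hat{\boldsymbol\Sigma}^+$, replace $n-p$ by $n-q$, and set $c_n=q/n$. We assume $\mathbf 1'\boldsymbol\Sigma^+\mathbf 1>0$, so that the weights are defined.

**Theorem 3.** *Suppose that $q/n\to c\in(0,1)$, that $k/n\to\beta>0$, and that $\mathbf L\mathbf Q\mathbf L'$ is invertible, so that $\lambda_n$ is defined. Then the conclusion of Theorem 1 holds with these replacements.*

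Under the null hypothesis this gives $\sqrt k\,(T_n-1)\xrightarrow{d}\mathcal N(0,2(1-c+\beta)/(1-c))$. The factor $\sqrt{q-1}$ printed for this special case in BDPS should read $\sqrt k$, as in their general formula.

**Theorem 4.** *Suppose that $q/n\to c\in(0,1)$, and put $\kappa=\mathbf b'\boldsymbol\Sigma\boldsymbol\Sigma^+\mathbf 1$. Assume $R\ge0$, which is automatic if $\kappa=1$. Then the conclusion of Theorem 2 holds with*
$$
B_n^2=\frac{2c_n^2(1-c_n)(1+R)}{(c_n+(1-c_n)R)^4}\Big[(2-c_n)R+c_n+2(1-c_n)(1-\kappa^2)\Big]. \tag{2}
$$

For $\kappa=1$ this is Theorem 4 of BDPS. Their proof uses $\kappa=1$ tacitly. The condition holds when $\mathbf 1$ or $\mathbf b$ lies in the column space of $\boldsymbol\Sigma$, but in general the last term of (2) is needed. For example, take
$$
p=q+1,\qquad \boldsymbol\Sigma=\operatorname{diag}(q,\dots,q,0),\qquad \mathbf b=(2/q,\dots,2/q,-1)'.
$$
Then $R=3$ and $\kappa=2$. The bracket in (2) equals $4c_n$, whereas without its last term it equals $6-2c_n$.

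## IV. Comparison

### A. Comparison of the Proofs

We know of three other routes to Theorem 2.

The first obtains joint asymptotic normality from a stronger theorem. BDPS use the eigenmatrix CLT together with moments of the Marchenko–Pastur law. Bodnar, Dmytriv, Okhrin, Parolya and Schmid (2020, Theorem 1 and Remark 1) use the joint limit of five portfolio characteristics. Here the one-line identity (4) takes the place of these results.

The second uses the fact that $1-\hat v(\mathcal W)/\hat v(\{\mathbf b\})$ is a squared sample multiple correlation coefficient. High-dimensional CLTs for such coefficients are given by Zheng, Jiang, Bai and He (2014), Guo and Cheng (2018), and Li and Hong (2024). They allow non-Gaussian data, which our argument does not. Quoting them, however, amounts to quoting the limit that has to be proved.

The third starts from the exact law of that coefficient (Fisher, 1928; Wijsman, 1959; for portfolios, see Frahm and Memmel, 2010, and Lemma 5 of BDPS):
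$$
\frac{\hat v(\{\mathbf b\})}{\hat v(\mathcal W)}-1\overset d=\frac{\big(\sqrt{R\,\chi^2_{n-1}}+Z\big)^2+\chi^2_{p-2}}{\chi^2_{n-p}},
$$
where $Z$ is standard normal and the four variables are independent. This route is the closest to ours, since it also begins with a regression. It must then identify a conditional noncentral $\chi^2$ law, find the law of the random noncentrality, split the result into independent parts, and linearize in four variables uniformly in $R$. Our proof needs none of these steps.

### B. Comparison of the Tests

Take $\mathbf L=(\mathbf I_{p-1},\mathbf 0)$ and $\mathbf r^*=\mathbf L\mathbf b$ in the nonsingular case. Lemma 7 below gives
$$
\lambda_n=R,\qquad \hat R=\frac{(p-1)T_n-p}{n}.
$$
In particular $c_n+(1-c_n)\hat R\ge c_n^2>0$, and $\hat{\tilde\alpha}_n$ is a strictly increasing function of $T_n$. The two tests of $\mathbf w_{GMVP}=\mathbf b$ therefore differ only in their critical values. This explains why one argument proves both limit theorems.

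## V. Summary

The asymptotic normality of the estimated shrinkage intensity follows from two central $\chi^2$ laws and one independence relation, all supplied by a single projection. Changing the affine subspaces gives the limit of the Mahalanobis statistic. A change of coordinates gives the singular versions, including the additional variance term in (2).

## References

Bai, Z. D., Liu, H. X. and Wong, W. K. (2011). Asymptotic properties of eigenmatrices of a large sample covariance matrix. *Ann. Appl. Probab.* 21.

Bodnar, T., Dmytriv, S., Okhrin, Y., Parolya, N. and Schmid, W. (2020). Statistical inference for the EU portfolio in high dimensions. arXiv:2005.04761.

Bodnar, T., Dmytriv, S., Parolya, N. and Schmid, W. (2019). Tests for the weights of the global minimum variance portfolio in a high-dimensional setting. *IEEE Trans. Signal Process.* 67. arXiv:1710.09587.

Bodnar, T., Parolya, N. and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. *European J. Oper. Res.* 266.

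Bodnar, T. and Schmid, W. (2008). A test for the weights of the global minimum variance portfolio in an elliptical model. *Metrika* 67.

Fisher, R. A. (1928). The general sampling distribution of the multiple correlation coefficient. *Proc. Roy. Soc. A* 121.

Frahm, G. (2010). Linear statistical inference for global and local minimum variance portfolios. *Statist. Papers* 51.

Frahm, G. and Memmel, C. (2010). Dominating estimators for minimum-variance portfolios. *J. Econometrics* 159.

Guo, X. and Cheng, G. (2018). Moderate-dimensional inferences on quadratic functionals in ordinary least squares. arXiv:1810.01323.

Gurland, J. (1968). A relatively simple form of the distribution of the multiple correlation coefficient. *J. Roy. Statist. Soc. B* 30.

Gurland, J. and Asiribo, O. (1991). On the distribution of the multiple correlation coefficient and the kinked chi-square random variable. *Statist. Sinica* 1.

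Hogg, R. V. and Craig, A. T. (1958). On the decomposition of certain $\chi^2$ variables. *Ann. Math. Statist.* 29.

Kempf, A. and Memmel, C. (2006). Estimating the global minimum variance portfolio. *Schmalenbach Bus. Rev.* 58.

Li, W. and Hong, S. (2024). CLT for high-dimensional $R^2$ statistics under a general independent components model. *Statist. Sinica* 34.

Markowitz, H. (1952). Portfolio selection. *J. Finance* 7.

Wijsman, R. A. (1959). Applications of a certain representation of the Wishart matrix. *Ann. Math. Statist.* 30.

Zheng, S., Jiang, D., Bai, Z. and He, X. (2014). Inference on multiple correlation coefficients with moderately high dimensional data. *Biometrika* 101.

## Appendix

Besides elementary properties of normal vectors, we use the CLT for i.i.d. variables, Slutsky's lemma and Lévy's continuity theorem. The last includes the fact that convergence in distribution implies uniform convergence of characteristic functions on bounded intervals.

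### A. The Main Theorem

**Lemma 5.** *Let $\mathcal A\subset\mathbb R^p$ be an affine subspace of dimension $d$ with $\mathbf 0\notin\mathcal A$, and put $\xi_{\mathcal A}=(n-1)\hat v(\mathcal A)/v(\mathcal A)$.*

*(a) $\xi_{\mathcal A}\sim\chi^2_{n-1-d}$.*

*(b) If $\mathcal B\subset\mathcal A$ is a nonempty affine subspace and $\rho=v(\mathcal A)/v(\mathcal B)\in(0,1]$, then $\xi_{\mathcal B}-\rho\,\xi_{\mathcal A}$ is independent of $\xi_{\mathcal A}$.*

*Proof.* Let $\mathbf X$ be the $n\times p$ matrix with rows $\mathbf X_j'$, let $\mathbf e\in\mathbb R^n$ be the vector of ones, and let $\mathbf C=\mathbf I-\mathbf e\mathbf e'/n$. Then $(n-1)\mathbf w'\hat{\boldsymbol\Sigma}\mathbf w=\|\mathbf C\mathbf X\mathbf w\|^2$. Since $\mathbf X$ has a density and $n>p$, the columns of $(\mathbf e,\mathbf X)$ are almost surely linearly independent.

Let $\mathbf w_0$ attain $v(\mathcal A)$, and put $\mathcal H=\mathcal A-\mathbf w_0$. Minimality gives $\mathbf h'\boldsymbol\Sigma\mathbf w_0=0$ for all $\mathbf h\in\mathcal H$. Hence
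$$
\mathbf y=\mathbf X\mathbf w_0\sim\mathcal N_n\big((\boldsymbol\mu'\mathbf w_0)\mathbf e,\ v(\mathcal A)\mathbf I\big)
$$
is independent of $\mathcal F=\sigma(\mathbf X\mathbf h:\mathbf h\in\mathcal H)$.

Let $\mathbf P$ be the orthogonal projection onto $\mathcal V=\mathbb R\mathbf e+\mathbf X\mathcal H$. It is $\mathcal F$-measurable and has rank $d+1$. The matrix $\mathbf C$ maps $\mathcal V$ into itself and fixes every vector of $\mathcal V^\perp$. So for $\mathbf w=\mathbf w_0+\mathbf h\in\mathcal A$, Pythagoras' theorem gives
$$
(n-1)\mathbf w'\hat{\boldsymbol\Sigma}\mathbf w=\|(\mathbf I-\mathbf P)\mathbf y\|^2+\|\mathbf C(\mathbf P\mathbf y+\mathbf X\mathbf h)\|^2. \tag{3}
$$
The last term vanishes for some $\mathbf h\in\mathcal H$, because $\mathbf P\mathbf y\in\mathcal V$. Thus $\xi_{\mathcal A}=\|(\mathbf I-\mathbf P)\mathbf y\|^2/v(\mathcal A)$. Minimizing (3) over $\mathcal B$ then gives
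$$
\xi_{\mathcal B}-\rho\,\xi_{\mathcal A}=\frac1{v(\mathcal B)}\min_{\mathbf h\in\mathcal B-\mathbf w_0}\|\mathbf C(\mathbf P\mathbf y+\mathbf X\mathbf h)\|^2,
$$
which is determined by $\mathcal F$ and $\mathbf P\mathbf y$.

Given $\mathcal F$, the vector $(\mathbf I-\mathbf P)\mathbf y$ is centred normal with covariance $v(\mathcal A)(\mathbf I-\mathbf P)$ and is independent of $\mathbf P\mathbf y$. Therefore the conditional law of $\xi_{\mathcal A}$ given $\mathcal F$ and $\mathbf P\mathbf y$ is $\chi^2_{n-1-d}$. This proves both claims. $\square$

**Lemma 6.** *Let $m,l\to\infty$ with $l/m\to\gamma\in(0,1)$. For each $n$, let $\xi\sim\chi^2_m$, $\eta\sim\chi^2_l$ and $\rho_n\in[0,1]$ be such that $\xi-\rho_n\eta$ is independent of $\eta$. Put*
$$
F=\frac{\xi/m}{\eta/l},\qquad s_n^2=2\Big(1+\frac1\gamma-2\rho_n\Big).
$$
*Then $s_n$ is bounded away from $0$ and $\infty$, and $\sqrt m\,(F-1)/s_n\xrightarrow{d}\mathcal N(0,1)$.*

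*Proof.* The bounds on $s_n$ follow from $0<\gamma<1$ and $0\le\rho_n\le1$. Put $D=\sqrt m(\xi/m-1)$ and $E=\sqrt m(\eta/l-1)$. By the CLT, their characteristic functions satisfy
$$
\varphi_D(t)\to e^{-t^2},\qquad \varphi_E(t)\to e^{-t^2/\gamma},
$$
uniformly on bounded intervals.

With $\theta=\rho_nl/m$, the variable $W=D-\theta E$ is independent of $E$. Since $D=W+\theta E$ and $D-E=W+(\theta-1)E$, the unknown function $\varphi_W$ can be eliminated:
$$
\varphi_{D-E}(t)=\varphi_D(t)\,\frac{\varphi_E((\theta-1)t)}{\varphi_E(\theta t)}. \tag{4}
$$
The division is allowed because a $\chi^2$ characteristic function has no zeros. As $\theta=\gamma\rho_n+o(1)$ is bounded, (4) gives
$$
\varphi_{D-E}(t)=\exp\Big\{-t^2\Big(1+\frac{1-2\theta}{\gamma}\Big)\Big\}+o(1)=e^{-s_n^2t^2/2}+o(1),
$$
uniformly on bounded intervals. Replacing $t$ by $t/s_n$ shows that $(D-E)/s_n\xrightarrow{d}\mathcal N(0,1)$. Finally, $\sqrt m(F-1)=(D-E)\,l/\eta$, and $\eta/l\to1$ in probability. $\square$

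*Proof of Theorem 2.* Apply Lemma 5 to $\{\mathbf b\}\subset\mathcal W$, using part (a) for both sets. It shows that $\xi=\xi_{\{\mathbf b\}}$ and $\eta=\xi_{\mathcal W}$ satisfy the conditions of Lemma 6 with
$$
m=n-1,\qquad l=n-p,\qquad\gamma=1-c,\qquad\rho_n=\frac1{1+R}.
$$
By (1),
$$
\delta:=\frac{\hat R-R}{1+R}=(1-c_n)\frac\xi\eta-1=F-1-\frac Fn .
$$
Put $\tau_n^2=2\big(1+\frac1{1-c_n}-2\rho_n\big)=s_n^2+o(1)$. Lemma 6 yields $\sqrt n\,\delta/\tau_n\xrightarrow{d}\mathcal N(0,1)$. In particular, $\delta\to0$ in probability.

Let $G=c_n+(1-c_n)R$ and $K=(1-c_n)(1+R)/G$. Since $R\ge0$, we have $0<K\le1/c_n$. The denominator of $\hat{\tilde\alpha}_n$ equals $G(1+K\delta)$, so
$$
\hat{\tilde\alpha}_n-A_n=\frac{c_n}{G}-\frac{c_n}{G(1+K\delta)}=\frac{c_nK}{G}\cdot\frac{\delta}{1+K\delta}.
$$
Moreover,
$$
\Big(\frac{c_nK\tau_n}{G}\Big)^2=\frac{2c_n^2(1-c_n)(1+R)}{G^4}\Big[(2-c_n)(1+R)-2(1-c_n)\rho_n(1+R)\Big]. \tag{5}
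$$
As $\rho_n(1+R)=1$, the bracket is $(2-c_n)R+c_n$, and (5) equals $B_n^2$. Hence
$$
\sqrt n\,\frac{\hat{\tilde\alpha}_n-A_n}{B_n}=\frac{\sqrt n\,\delta}{\tau_n}\cdot\frac1{1+K\delta}\xrightarrow{d}\mathcal N(0,1).\qquad\square
$$

### B. The Remaining Theorems

**Lemma 7.** *Let $\mathcal B=\{\mathbf w\in\mathcal W:\mathbf L\mathbf w=\mathbf r^*\}$. Then*
$$
1+\lambda_n=\frac{v(\mathcal B)}{v(\mathcal W)},\qquad 1+\hat\lambda_n=\frac{\hat v(\mathcal B)}{\hat v(\mathcal W)}.
$$

*Proof.* By the Cauchy–Schwarz inequality, $\mathbf Q$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. So the rank condition on $(\mathbf L',\mathbf 1)$ is equivalent to the invertibility of $\mathbf L\mathbf Q\mathbf L'$.

Put $\mathbf u=\mathbf r^*-\mathbf L\mathbf w_{GMVP}$. The elements of $\mathcal B$ are the vectors $\mathbf w_{GMVP}+\mathbf h$ with $\mathbf 1'\mathbf h=0$ and $\mathbf L\mathbf h=\mathbf u$. Such a portfolio has variance $v(\mathcal W)+\mathbf h'\boldsymbol\Sigma\mathbf h$. The vector $\mathbf h_0=\mathbf Q\mathbf L'(\mathbf L\mathbf Q\mathbf L')^{-1}\mathbf u$ is admissible. Every admissible $\mathbf h$ satisfies $\mathbf Q\boldsymbol\Sigma\mathbf h=\mathbf h$, and hence
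$$
\mathbf h_0'\boldsymbol\Sigma\mathbf h=\mathbf u'(\mathbf L\mathbf Q\mathbf L')^{-1}\mathbf u=\lambda_nv(\mathcal W).
$$
Thus $\mathbf h_0'\boldsymbol\Sigma(\mathbf h-\mathbf h_0)=0$, so $\mathbf h_0$ minimizes $\mathbf h'\boldsymbol\Sigma\mathbf h$, with value $\lambda_nv(\mathcal W)$. This is the first identity. The same argument applied to $\hat{\boldsymbol\Sigma}$ gives the second. $\square$

*Proof of Theorem 1.* The set $\mathcal B$ of Lemma 7 has dimension $p-1-k$. Put $g=\beta/(1-c)$. By Lemmas 5 and 7, the pair $\xi_{\mathcal B},\xi_{\mathcal W}$ satisfies the conditions of Lemma 6 with
$$
m=n-p+k,\qquad l=n-p,\qquad\frac1\gamma=1+g,\qquad\rho_n=\frac1{1+\lambda_n}.
$$
Lemma 7 also gives $1+\hat\lambda_n=(1+\lambda_n)Fm/l$. Since $m-l=k$,
$$
\sqrt k\Big(T_n-1-\lambda_n\frac mk\Big)=\sqrt{\frac mk}\,(1+\lambda_n)\,\sqrt m\,(F-1).
$$
Now $m/k\to\nu$, and the relation $\nu g=1+g$ gives
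$$
\nu(1+\lambda_n)^2s_n^2=2\nu\big[g+2(1+g)\lambda_n+(2+g)\lambda_n^2\big]=C_n^2 .
$$
The claim follows from Lemma 6. $\square$

*Proof of Theorem 3.* Write $\boldsymbol\Sigma=\mathbf U\boldsymbol\Lambda\mathbf U'$, where $\mathbf U'\mathbf U=\mathbf I_q$ and $\boldsymbol\Lambda$ is positive definite. The vectors $\mathbf U'\mathbf X_j$ form a nonsingular normal sample in $\mathbb R^q$ with covariance matrix $\boldsymbol\Lambda$. Let $\hat{\boldsymbol\Lambda}$ be their sample covariance matrix. Almost surely each $\mathbf X_j-\bar{\mathbf X}$ lies in the column space of $\mathbf U$, so
$$
\hat{\boldsymbol\Sigma}=\mathbf U\hat{\boldsymbol\Lambda}\mathbf U',\qquad
\hat{\boldsymbol\Sigma}^+=\mathbf U\hat{\boldsymbol\Lambda}^{-1}\mathbf U',\qquad
\boldsymbol\Sigma^+=\mathbf U\boldsymbol\Lambda^{-1}\mathbf U'.
$$
Hence $T_n,\lambda_n,\hat R,R$ are the corresponding quantities for this $q$-dimensional sample, with $\mathbf 1,\mathbf L,\mathbf b$ replaced by $\mathbf a=\mathbf U'\mathbf 1\ne\mathbf 0$, $\mathbf L\mathbf U$ and $\mathbf U'\mathbf b$.

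No proof above uses the entries of $\mathbf 1$, only that it is nonzero. The matrix $(\mathbf U'\mathbf L',\mathbf a)$ has rank $k+1$ by the equivalence noted in the proof of Lemma 7. So the proof of Theorem 1 applies in dimension $q$. $\square$

*Proof of Theorem 4.* Work in the same $q$-dimensional model. Put $\mathcal W=\{\mathbf w\in\mathbb R^q:\mathbf a'\mathbf w=1\}$ and $\mathbf b_0=\mathbf U'\mathbf b$. Then $\mathbf a'\mathbf b_0=\kappa$, and the Cauchy–Schwarz inequality gives $\kappa^2\le1+R$. In particular, $\kappa=1$ implies $R\ge0$.

Since $R\ge0$, we have $\mathbf b_0\ne\mathbf 0$. Lemma 5(a) gives $\xi=\xi_{\{\mathbf b_0\}}\sim\chi^2_{n-1}$ and $\eta=\xi_{\mathcal W}\sim\chi^2_{n-q}$. We claim that $\xi-\rho_n\eta$ is independent of $\eta$ for $\rho_n=\kappa^2/(1+R)$.

If $\kappa\ne0$, this is Lemma 5(b) for $\{\mathbf b_0/\kappa\}\subset\mathcal W$, because rescaling $\mathbf b_0$ does not change $\xi$. If $\kappa=0$, then $\mathbf b_0$ belongs to the space $\mathcal H$ in the proof of Lemma 5 for $\mathcal A=\mathcal W$. In that case $\xi$ is $\mathcal F$-measurable and hence independent of $\eta$.

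The proof of Theorem 2 now applies with this value of $\rho_n$, and (5) becomes (2). $\square$
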